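# How far beyond convex crashing costs? Tight approximation thresholds for the time–cost tradeoff problem under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deadline version of the time–cost tradeoff problem can be solved by repeated minimum cuts when the crashing costs are convex. We determine how much of this survives for each nonconvex cost. Fix a nondecreasing cost function $f$ that has a bounded crashing range and charges for every positive reduction. Each activity either has a fixed duration or is crashed at a multiple of $f$. Let $\rho(f)$ be the supremum of the ratio of $f$ to its convex envelope.

For integer durations, solving the convexified project gives a $\rho(f)$-approximation. We prove that, under the Unique Games Conjecture, every smaller constant factor is NP-hard, for every $f$. The lower bound also holds for real durations and efficiently computable left-continuous $f$.

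For integer durations and a deadline at most $D$ units below the normal finish time, we go further. Under the same conjecture and $\mathrm P\ne\mathrm{NP}$, the best factor equals $\rho(f)$ for all large $D$ if the ratio is attained at the first unit of crashing, and is $\rho(f)-\Theta_f(1/D)$ otherwise. Without the conjecture, this restricted problem is polynomially solvable if $f$ is convex on $\{0,\dots,D\}$, and APX-hard otherwise.

**Keywords:** Project management; Time–cost tradeoff; Convex envelope; Hardness of approximation

## 1. Introduction

A project is a set of activities subject to precedence constraints. At the normal activity durations it finishes at some time $T^0$. In the time–cost tradeoff problem, TCTP, we are given an earlier deadline $T^*$ and may pay to shorten, or *crash*, individual activities. The goal is to gain $D=T^0-T^*$ time units as cheaply as possible.

The difficulty depends on the shape of the costs. Fulkerson (1961) and Kelley (1961) solved the linear case by network flows. The algorithm of Phillips and Dessouky (1977), the PD-algorithm, solves it with $D$ minimum cuts. Hochbaum (2016) observed that repeated cuts handle convex costs as easily as linear ones, and proposed a polynomial scaling version. That procedure was corrected in Hochbaum (2023), after Megow and Simon found an error. The convex case is also solved in polynomial time by Ahuja, Hochbaum, and Orlin (2003).

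Hochbaum (2016) contrasts these costs with nonconvex ones, for which the problem is NP-hard. Hardness of the whole nonconvex class, however, leaves room to extend the convex result. A particular shape, such as a volume discount or a convex curve with one small bump, might still admit an exact algorithm or an approximation scheme.

The closest earlier lower bounds concern the discrete TCTP, in which each activity has a list of modes. It is strongly NP-hard (De, Dunne, Ghosh, & Wells, 1997) and at least as hard to approximate as vertex cover (Grigoriev & Woeginger, 2004). Under the Unique Games Conjecture, UGC (Khot, 2002), it has no constant-factor approximation (Svensson, 2013). Daboul, Held, and Vygen (2020) give bounds in terms of the depth of the project. These results do not identify the best factor for a prescribed cost function.

A classical approach to nonconvex costs is to replace them by their convex envelopes. Falk and Horowitz (1972) did this for concave costs, and Skutella (1998) based approximation algorithms for the discrete TCTP on such a relaxation. For a cost function $f$ with envelope $\check f$, the replacement loses at most the factor
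$$\rho(f)=\sup_r f(r)/\check f(r).$$

Our main contribution is that, under the UGC, this approach is optimal for each cost function separately. We consider nondecreasing costs of bounded range that charge for every positive reduction, and we allow activities of fixed duration. For integer durations we prove the following.

1. **Exact solutions.** For reductions of at most $D$ units, the problem is APX-hard unless $f$ is convex on $\{0,\dots,D\}$ (Theorem 2.1). This does not use the UGC.
2. **A sandwich theorem.** Suppose the optimum is charged by $f$, while the algorithm is charged by a cheaper function $g$. The algorithm can match the optimum in polynomial time if a convex function lies between $g$ and $f$. Otherwise this is NP-hard under the UGC (Theorem 3.1). In particular, the approximation threshold is exactly $\rho(f)$.
3. **Bounded reductions.** Assume the UGC and $\mathrm P\neq\mathrm{NP}$. If $f/\check f$ is largest at the first unit, the threshold is $\rho(f)$ as soon as $D$ reaches the crashing range of one activity. For all other $f$, the factor $\rho(f)$ can be improved by $\Theta_f(1/D)$ and by no more (Theorem 4.2).

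The lower bound in item 2 extends to real durations for left-continuous costs. A proof of the UGC has recently been announced (OpenAI, 2026). We keep the conjecture as an explicit hypothesis.

Our reduction starts from Svensson's hard instances of feedback vertex set. The idea of turning a gap between local and global solutions into UGC-hardness comes from Manokaran, Naor, Raghavendra, and Schwartz (2008), Kumar, Manokaran, Tulsiani, and Vishnoi (2011), and Ene, Vondrák, and Wu (2013). Lee (2017) applied related ideas to length-bounded cuts. The general theorems of this kind express thresholds as integrality gaps and do not impose acyclicity. Here the network must be acyclic, only one cost function is available, and the threshold is obtained in closed form.

### 1.1. Paper organization

Section 1.2 defines the problem and states the hardness result we import. Section 2 describes the envelope algorithm and settles exact solvability. Section 3 introduces *rotations*, converts them into hard projects, and proves the sandwich theorem. Section 4 compares the envelope algorithm with the best possible algorithm when $D$ is bounded.

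### 1.2. Preliminaries and notations

In the *integer model*, durations, reductions and the deadline are integers. In the *real model*, the input is rational and reductions may be real. We write $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$.

**Definition 1.** A *cost function* of range $K>0$ is a nondecreasing function $f$ of the reduction $r$ such that $f(r)=0$ for $r\le0$, $0<f(r)<\infty$ for $0<r\le K$, and $f(r)=\infty$ for $r>K$. In the integer model, $K$ is an integer and the finite values are rational. In the real model, $f$ is left-continuous and can be evaluated to any fixed precision in polynomial time.

Positivity says that any free crashing has already been included in the normal duration. The *envelope* $\check f$ is the largest convex function on $\mathbb R$ that lies below $f$. For $0\le k\le K$, the value $\check f(k)$ is the infimum of $f(k)$ and the chord values
$$\frac{b-k}{b-a}f(a)+\frac{k-a}{b-a}f(b),\qquad 0\le a<k<b\le K. \tag{1}$$
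In the integer model $\check f$ is linear between consecutive integers. The supremum defining $\rho(f)$ is over the permitted reductions $0<r\le K$. Thus $\rho(f)=1$ exactly when $f$ is convex.

A project is an acyclic network with start $s$, finish $t$, and activities on its arcs. Parallel arcs are allowed. An arc $e$ has normal duration $d_e$ and is either *fixed* or *crashable*. A fixed arc cannot be shortened. A crashable arc has a weight $w_e>0$, and shortening it by $r$ costs $w_ef(r)$. We assume its normal duration is at least the range of each cost function under discussion. The project has *unit weights* if all $w_e=1$. The least cost of meeting the deadline is $\mathrm{OPT}_f$, and we call this problem $\mathrm{TCTP}(f)$.

Let $\pi$ be feasible event times for the normal durations, with $\pi_s=0$ and $\pi_t=T^0$. The *slack* of $e=(i,j)$ is $\sigma_e=\pi_j-\pi_i-d_e\ge0$. A *schedule* $y$ moves event $i$ to time $\pi_i-y_i$. The problem becomes
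$$
\begin{aligned}
\min\quad&\sum_{e=(i,j)\text{ crashable}}w_e\,f(y_j-y_i-\sigma_e)\\
\text{subject to}\quad&y_j-y_i\le\sigma_e\quad\text{for fixed }e=(i,j),\\
&y_s=0,\quad y_t=D.
\end{aligned}\tag{2}
$$

**Observation 1.** Truncating a schedule to $[0,D]$ does not increase any $(y_j-y_i)^+$. We may therefore assume $0\le y\le D$.

**Observation 2.** Any acyclic network with source $s$, sink $t$, nonnegative slacks, and an $s,t$-path of slack zero arises from a project. Take $\pi$ to be a large multiple of a topological numbering, and set $d_e=\pi_j-\pi_i-\sigma_e$. Other nodes without predecessors or successors can be joined to $s$ or $t$ by fixed arcs of slack $D$, which have no effect.

We accordingly describe projects by their slacks. The UGC enters only through the following result.

**Theorem 1.1 (Svensson, 2013).** *Assume the UGC. For every integer $q\ge2$ and every $\zeta>0$, it is NP-hard to distinguish the following cases for a digraph $H$ on $N$ vertices.*

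- *Yes: there are disjoint vertex sets $U_i$, $i\in\mathbb Z_q$, each of size at least $(1-\zeta)N/q$, such that every edge with both ends in their union goes from some $U_i$ to $U_{i+1}$.*
- *No: every set of at least $\zeta N$ vertices spans an edge, possibly a loop.*

In the arXiv version this is Theorem 4.2, with the cyclic structure established in the proof of Lemma 4.3. See also Guruswami and Lee (2016).

## 2. The envelope algorithm and exact solutions

The *envelope algorithm* solves (2) with $\check f$ in place of $f$. In the integer model this is a convex TCTP. It has an integer optimum, which can be found in polynomial time, or with $D$ cuts by the PD-algorithm. In the real model it is a linear program whenever $\check f$ is piecewise linear with finitely many rational pieces. We call such an envelope *polyhedral*. The following guarantee is standard.

**Lemma 2.1.** *If $g\le\check f$, the envelope algorithm returns a schedule of $g$-cost at most $\mathrm{OPT}_f$. In particular, if $\rho(f)$ is finite, it is a $\rho(f)$-approximation.*

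**Proof.** The $g$-cost is at most $\mathrm{OPT}_{\check f}\le\mathrm{OPT}_f$. For the second claim take $g=f/\rho(f)$. □

By Observation 1, no activity needs to be shortened by more than $D$. So we may first replace $f$ by its restriction $f_D$ to the range $\min\{D,K\}$, which gives the factor $\rho(f_D)$.

The next theorem shows that, unless $\mathrm P=\mathrm{NP}$, repeated cuts already cover every exactly solvable case of the integer model. It adapts to projects the usual reduction from maximum cut to a non-submodular cost (Cohen, Cooper, Jeavons, & Krokhin, 2006).

**Theorem 2.1.** *In the integer model, fix $f$ and $D$, and consider instances with $T^0-T^*\le D$. If $f_D$ is convex, they are solved with at most $D$ minimum cuts. Otherwise the problem is APX-hard, even with unit weights.*

**Proof.** The first claim follows from the discussion above. For the second, choose $k$ with $1\le k<\min\{D,K\}$ and
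$$\lambda=2f(k)-f(k-1)-f(k+1)>0.$$
Let $(U,F)$ be a graph of maximum degree three without isolated vertices. Maximum cut is APX-hard on such graphs (Alimonti & Kann, 2000). Fix an integer $M\ge3f(k+1)/f(1)$, and require a reduction of $k+1$.

For each $v\in U$ create nodes $v'$ and $v''$. Add fixed arcs $(s,v')$, $(v',v'')$, $(v'',t)$ of slacks $1,k,1$. Add $M$ crashable copies of each of $(s,v')$ and $(v'',t)$. For each edge $uv\in F$ add crashable arcs $(u',v'')$ and $(v',u'')$. All crashable arcs have slack zero and unit weight.

The fixed arcs force $y_{v'}=x_v$ and $y_{v''}=k+z_v$, where $x_v,z_v\in\{0,1\}$ and $z_v\le x_v$. The cost is
$$Mf(1)\sum_v(1+x_v-z_v)+\sum_{uv\in F}\bigl[f(k+z_v-x_u)+f(k+z_u-x_v)\bigr].$$
If $z_v<x_v$, raising $z_v$ saves $Mf(1)$ and adds at most $3f(k+1)$. So any schedule can be changed to one with $z=x$ at no extra cost. Its cost is then
$$Mf(1)|U|+2f(k)|F|-\lambda\,|\{uv\in F:x_u\ne x_v\}|.$$
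The first two terms are $O_f(|F|)$, and the maximum cut has at least $|F|/2$ edges. Hence a $(1+\varepsilon)$-approximate schedule yields a $(1-O_f(\varepsilon))$-approximate cut. □

## 3. A matching lower bound

### 3.1. Rotations

Consider $L$ activities in series, and a rule that forbids shortening any of them by more than $k$. In terms of the schedule, the rule is $y_{j+1}\le y_j+k$. We take many copies of this chain, and impose each inequality between different copies.

If the copies can be arranged cyclically, each can break the rule while all the imposed inequalities hold. If instead every large set of copies contains a linked pair, almost all copies must obey the rule, up to a small error. Theorem 1.1 says that these two situations are hard to tell apart.

**Definition 2.** Let $k,L,D\ge1$ and $q\ge2$ be integers. A *rotation of step $k$* is a family of vectors $y^i\in\{0,\dots,D\}^{L+1}$, $i\in\mathbb Z_q$, with $y^i_0=0$, $y^i_L=D$, and
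$$y^{i+1}_{j+1}\le y^i_j+k\qquad(i\in\mathbb Z_q,\ 0\le j<L). \tag{3}$$

For cost functions $g\le f$, put
$$A=\frac1q\sum_{i\in\mathbb Z_q}\sum_{j=1}^Lf(y^i_j-y^i_{j-1}),\qquad
B=\inf\Bigl\{\sum_{j=1}^Lg(r_j):0\le r_j\le k,\ \sum_jr_j\ge D\Bigr\}.$$
In the integer model the $r_j$ are integers. So $A$ is the average $f$-cost of the rotation, and $B$ is the least $g$-cost of a chain that obeys the rule. Iterating (3) gives $D\le kL$, so $B$ is finite when $k\le K$.

For example, in the integer model let $f=g$ take the values $0,1,3,3$ at $0,1,2,3$. The vectors
$$y^0=(0,1,4,5,8,9,10),\qquad y^1=(0,2,3,6,7,10,10)$$
form a rotation of step 2 with $A=10.5$ and $B=14$. The next lemma then rules out factors below $4/3$, already for $D=10$.

### 3.2. From a rotation to hard projects

**Lemma 3.1.** *Assume the UGC. In either model, fix cost functions $g\le f$ and a rotation of step $k\le K$ with $A<B$, where $K$ is the range of $f$. Let $0<\varepsilon<(B-A)/2$. Given a unit-weight project with required reduction $D$, and an integer $N$, it is NP-hard to distinguish*
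$$\mathrm{OPT}_f\le(A+\varepsilon)N\qquad\text{from}\qquad\mathrm{OPT}_g\ge(B-\varepsilon)N.$$

**Proof.** *Constants.* Define $B_\delta$ like $B$, with the bound $k$ replaced by $k+3\delta$. Then $B_\delta\le B$, and $B_\delta\to B$ as $\delta\to0$. In the integer model this is immediate. In the real model it follows by compactness, because a nondecreasing left-continuous function is lower semicontinuous.

Fix $0<\delta<1$ with $B_\delta\ge B-\varepsilon/3$. Let $\gamma>0$ be the infimum of $g(r)$ over permitted reductions $r>\delta/D$. Fix an integer $M\ge 3B^2/(\gamma\varepsilon)$, and put
$$Z=(D/\delta+1)^{L+1},\qquad C=Lf(K)+LDMf(1).$$
Finally choose $0<\zeta<1$ with $\zeta ZB\le\varepsilon/3$ and $\zeta C\le\varepsilon$. Let $H$ be a digraph from Theorem 1.1 for these $q$ and $\zeta$.

*Construction.* The project has three kinds of arcs.

- For each vertex $v$ of $H$ there is a *chain* $s=v_0,v_1,\dots,v_L=t$ of crashable arcs.
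- For each $v$ and $0\le j<L$ there is a *port* from $v_j$ to a new node $\bar v_j$. It consists of $D$ stages in series, each made of $M$ parallel crashable arcs.
- For each edge $(u,v)$ of $H$ and $0\le j<L$ there is a fixed arc $(\bar u_j,v_{j+1})$ of slack $k$.

All crashable arcs have slack zero and unit weight. The network is acyclic, since the ports with index $j$ can be placed between chain levels $j$ and $j+1$. Its size is linear in that of $H$.

*The Yes case.* For $v\in U_i$, give $v_j$ and all nodes of its port the value $y^i_j$. Call the other vertices exceptional. For an exceptional $v$, set $y(v_j)=\min_iy^i_j$, and let the values along each port rise by one per stage until they reach $D$.

Consider a fixed arc $(\bar u_j,v_{j+1})$. If $u$ is exceptional, then $y(\bar u_j)=D$ and the constraint holds. If $u\in U_i$, then $v$ lies in $U_{i+1}$ or is exceptional. In both cases
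$$y(v_{j+1})\le y^{i+1}_{j+1}\le y^i_j+k=y(\bar u_j)+k.$$

Since $A$ is finite, the increments of each $y^i$ are at most $K$. The same holds for their pointwise minimum. So the chain and ports of any one vertex cost at most $C$. Accounting separately for $(1-\zeta)N/q$ vertices of each $U_i$ gives
$$\mathrm{OPT}_f\le(1-\zeta)NA+\zeta NC\le(A+\varepsilon)N.$$

*The No case.* Take a feasible schedule $0\le y\le D$. We may assume its $g$-cost is at most $BN$. Call $v$ *detached* if $y(\bar v_j)>y(v_j)+\delta$ for some $j$. Some stage of that port is then shortened by more than $\delta/D$, at a cost of at least $M\gamma$. Hence at most $BN/(M\gamma)$ vertices are detached.

Group the remaining vertices according to the vector $(\lfloor y(v_j)/\delta\rfloor)_{j=0}^L$. There are at most $Z$ groups. A group that spans no edge has fewer than $\zeta N$ vertices.

Suppose a group spans an edge $(u,u')$. For every $v$ in the group and every $j<L$,
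$$y(v_{j+1})\le y(u'_{j+1})+\delta\le y(\bar u_j)+k+\delta\le y(u_j)+k+2\delta\le y(v_j)+k+3\delta.$$
The reductions on the chain of $v$ are therefore at most $k+3\delta$, and they sum to at least $D$. So this chain costs at least $B_\delta$. The total $g$-cost is at least
$$\Bigl(1-\frac B{M\gamma}-\zeta Z\Bigr)NB_\delta\ge\Bigl(B_\delta-\frac{2\varepsilon}3\Bigr)N\ge(B-\varepsilon)N.\qquad\square$$

### 3.3. A rotation for every chord

**Lemma 3.2.** *Let $0\le a<k<b\le K$ be integers, and let $\phi$ be the chord value (1). Put $m=b-a$. For every $L>m$ there is a rotation of step $k$ with $D=kL-m$ and $A\le L\phi$. In the integer model it has $B\ge(L-m)g(k)$. In the real model it has $B\ge(L-m/\tau)\,g(k-\tau)$ for every $0<\tau<k$.*

**Proof.** Take $q=m$ and
$$Y^i_j=kj-\bigl((k-a)(j-i)\bmod m\bigr),$$
with residues in $\{0,\dots,m-1\}$. Then $Y^{i+1}_{j+1}=Y^i_j+k$.

When $j$ increases by one, the residue changes by $k-a$ or by $k-b$. So each increment $Y^i_j-Y^i_{j-1}$ equals $a$ or $b$. The average of the residue over $i$ does not depend on $j$. Hence, for each $j$, the average increment is $k$ and its average $f$-cost is $\phi$.

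Let $y^i$ be $Y^i$ truncated to $[0,D]$. Since $Y^i_0\le0$ and $Y^i_L\ge D$, the endpoint conditions hold. Truncation preserves (3) and does not increase the cost. Thus $A\le L\phi$.

In the definition of $B$, the nonnegative numbers $k-r_j$ sum to at most $m$. In the integer model at most $m$ of them are nonzero. In the real model at most $m/\tau$ of them exceed $\tau$. Both bounds on $B$ follow. □

### 3.4. The threshold

For cost functions $g\le f$, let $\mathrm{Gap}(f,g)$ be the following problem. Given a project, a deadline and a budget $\beta$, distinguish $\mathrm{OPT}_f\le\beta$ from $\mathrm{OPT}_g>\beta$. This formulation is borrowed from promise valued constraint satisfaction (Viola & Živný, 2021).

**Theorem 3.1.** *Let $g\le f$ be cost functions, in either model.*

*(i) If a convex function lies between $g$ and $f$, then $\mathrm{Gap}(f,g)$ is solvable in polynomial time. In the real model we assume here that $\check f$ is polyhedral.*

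*(ii) Otherwise, assuming the UGC, $\mathrm{Gap}(f,g)$ is NP-hard. This holds with unit weights, and with $D$ and the number of arcs on any path bounded in terms of $f$ and $g$.*

**Proof.** A convex function lies between $g$ and $f$ exactly when $g\le\check f$. In that case $\mathrm{OPT}_g\le\mathrm{OPT}_{\check f}\le\mathrm{OPT}_f$, which proves (i).

Otherwise $g(k)>\check f(k)$ for some $k\le K$. Since $g(k)\le f(k)$, there are $a<k<b$ whose chord value $\phi$ is less than $g(k)$.

In the real model, move $a,k,b$ slightly downward to nonnegative rationals. This does not increase $f(a)$ or $f(b)$, and $g$ is left-continuous. So the strict inequality survives a sufficiently small change. After rescaling time, $a,k,b$ are integers.

Apply Lemma 3.2. In the real model, first choose $\tau$ with $g(k-\tau)>\phi$. For a sufficiently large constant $L$ we get $A<B$. Lemma 3.1, with a rational budget between its two bounds, proves (ii). □

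**Corollary 3.1.** *Assume the UGC. In either model, for every cost function $f$ and every constant $1\le\alpha<\rho(f)$, it is NP-hard to approximate $\mathrm{TCTP}(f)$ within $\alpha$, even with unit weights.*

**Proof.** Increasing $\alpha$ slightly, we may assume it is rational. The function $g=f/\alpha$ exceeds $\check f$ somewhere, and $\mathrm{OPT}_g=\mathrm{OPT}_f/\alpha$. An $\alpha$-approximation would distinguish the two cases in the proof of Theorem 3.1. Those cases are separated by a constant per crashable arc, so it suffices to evaluate $f$ to a fixed precision. □

Together with Lemma 2.1, this gives the exact threshold in the integer model, and in the real model for polyhedral envelopes. Some examples follow.

| Model | Cost function | Threshold |
|---|---|---|
| integer | $0,2,3$ | $4/3$ |
| integer | $0,1,3,3$ | $3/2$ |
| real | $2r-r^2$ on $[0,1]$ | $2$ |
| real | $\sqrt r$ on $[0,1]$ | no constant factor |

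Theorem 3.1 also covers other kinds of guarantee. In the real model, the choice $g(r)=f(r/\nu)/\alpha$ with $\nu,\alpha\ge1$ lets the algorithm spend $\alpha$ times the optimum and buy $\nu$ times as much time with each payment. Under the UGC, even this is NP-hard unless $f(r/\nu)\le\alpha\check f(r)$ for all $r$.

## 4. Comparing the envelope algorithm with the best algorithm for bounded reductions

The value of $D$ in Corollary 3.1 grows as $\alpha$ approaches $\rho(f)$. We now determine when this growth is necessary, and its rate.

This section uses the integer model. Let $\rho_D(f)$ be the infimum of the factors achievable in polynomial time on instances with $T^0-T^*\le D$. Write
$$\rho=\rho(f),\qquad \kappa=\frac{f(1)}{\check f(1)}=\max_{1\le b\le K}\frac{b\,f(1)}{f(b)}.$$
Thus $1\le\kappa\le\rho$, and $\kappa$ is the loss of the envelope at the first unit of crashing.

### 4.1. The loss at the first unit

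**Theorem 4.1.** *Assume the UGC and $\mathrm P\ne\mathrm{NP}$, and let $\ell=\min\{D,K\}$. Then $\rho_D(f)\ge bf(1)/f(b)$ for every $1\le b\le\ell$. If $f$ is concave on $\{0,\dots,K\}$, then*
$$\rho_D(f)=\frac{\ell\,f(1)}{f(\ell)}\qquad\text{for every }D\ge1.$$

**Proof.** We build a rotation of step 1 with total reduction $b$, length $L\ge2b$, and $q=L+b+1$. For $0\le i\le L+1$, let $Y^i_j=b$ if $j\ge i$, and $Y^i_j=0$ otherwise. For $1\le h<b$, let $Y^{L+1+h}$ be constantly $h$.

As $i$ runs through $\mathbb Z_q$, a jump of height $b$ moves along the chain and leaves it. The vector then rises from $0$ back to $b$ in unit steps. Hence $Y^{i+1}_{j+1}\le Y^i_j+1$ for all $i\in\mathbb Z_q$. Put
$$y^i_j=\max\bigl\{j-L+b,\ \min\{Y^i_j,\,j\}\bigr\}.$$
Both bounds rise by one with $j$, so (3) holds. Each $y^i$ is nondecreasing and runs from $0$ to $b$.

For $b\le i\le L-b+1$ we have $y^i=Y^i$, which costs $f(b)$. Each of the other $3b-1$ vectors costs at most $bf(b)$. Taking $g=f$ gives
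$$A\le(1+3b^2/L)f(b),\qquad B=bf(1).$$
If $bf(1)\le f(b)$, the claimed bound is trivial. Otherwise it follows from Lemma 3.1 as $L$ grows.

For concave $f$, the envelope of $f_D$ is $rf(\ell)/\ell$ on $[0,\ell]$, and $f(r)/r$ is largest at $r=1$. So $\rho(f_D)=\ell f(1)/f(\ell)$, and Lemma 2.1 gives the matching upper bound. □

### 4.2. Improving on the envelope

When $\kappa<\rho$, the factor $\rho$ can be beaten. We use a linear program and a quantile rounding of the kind used for metric labeling by Chekuri, Khanna, Naor, and Zosin (2005).

The program chooses a distribution $\mu_i$ on $\{0,\dots,D\}$ for each node. The distributions $\mu_s$ and $\mu_t$ are concentrated at $0$ and $D$. For each arc $e=(i,j)$ it chooses a joint distribution of $(Y_i,Y_j)$ with marginals $\mu_i,\mu_j$. Put $R_e=Y_j-Y_i-\sigma_e$. With probability one, we require $R_e\le0$ on fixed arcs and $R_e\le K$ on crashable arcs. The objective is
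$$\Lambda=\sum_{e\text{ crashable}}\Lambda_e,\qquad\Lambda_e=w_e\,\mathbb Ef(R_e).$$
From now on these symbols refer to an optimal solution, so $\Lambda\le\mathrm{OPT}_f$.

**Procedure Best-of-three**

- **Step 1.** Run the envelope algorithm, and solve the linear program.
- **Step 2.** For $\theta\in(0,1)$, form the *mean rounding* $y_i=\lfloor\mathbb EY_i+\theta\rfloor$.
- **Step 3.** For $\theta\in(0,1)$, form the *quantile rounding* $y_i=\min\{h:\Pr(Y_i\le h)\ge\theta\}$.
- **Step 4.** Return the schedule of least $f$-cost among all those formed.

With $n$ nodes there are $O(nD)$ distinct schedules. The running time is polynomial in the input size and $D$.

Let $M_e$ and $Q_e$ be the expected costs of a crashable arc in Steps 2 and 3, for uniform $\theta$. Assume $\kappa<\rho$, and put
$$\eta=\min\Bigl\{1,\frac{(\rho-1)\check f(1)}{4f(K)}\Bigr\},\qquad c=\min\Bigl\{\rho-\kappa,\frac{\rho-1}2\Bigr\}.$$
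Both constants are positive. Call an arc $(i,j)$ *anchored* if $\mu_i$ has an atom of mass at least $1-\eta$.

**Lemma 4.1.** *Both roundings are feasible, and $M_e,Q_e\le\rho\Lambda_e$ for every crashable arc. If the arc is anchored, then $M_e+Q_e\le(2\rho-c)\Lambda_e$.*

**Proof.** Let $\bar r=\mathbb ER_e$. Under mean rounding, $y_j-y_i-\sigma_e$ equals $\lfloor\bar r\rfloor$ or $\lceil\bar r\rceil$ and has mean $\bar r$. This gives feasibility. Since $\check f$ is linear between consecutive integers, Jensen's inequality gives
$$M_e\le\rho w_e\check f(\bar r)\le\rho\Lambda_e.$$

For any joint distribution and any integer $l$,
$$\mathbb E(Y_j-Y_i-l)^+=\sum_{h\in\mathbb Z}\Pr(Y_i\le h,\ Y_j>h+l)\ge\sum_{h\in\mathbb Z}\bigl(\Pr(Y_i\le h)-\Pr(Y_j\le h+l)\bigr)^+.$$
Quantile rounding attains equality. It therefore preserves every almost sure upper bound on $R_e$, and so is feasible. On $(-\infty,K]$ we can write
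$$\check f(r)=\sum_{l=0}^{K-1}\lambda_l(r-l)^+,\qquad\lambda_l\ge0. \tag{4}$$
Hence quantile rounding does not increase the expected $\check f$-cost, and $Q_e\le\rho\Lambda_e$.

Now let $e$ be anchored. If $\bar r\le1$, then
$$M_e=w_ef(1)\bar r^+=\kappa w_e\check f(\bar r)\le(\rho-c)\Lambda_e.$$

If $\bar r>1$, then $\Lambda_e\ge w_e\check f(1)$. Let $h$ be the heavy atom of $\mu_i$, and let $F=\min\{f,f(K)\}$. Under any joint distribution with the given marginals, $\mathbb EF(R_e)$ is within $\eta f(K)$ of $\mathbb EF(Y_j-h-\sigma_e)$. The latter depends only on $\mu_j$. Comparing the two joint distributions gives
$$Q_e\le\Lambda_e+2\eta w_ef(K)\le\Bigl(1+\frac{\rho-1}2\Bigr)\Lambda_e\le(\rho-c)\Lambda_e.\qquad\square$$

Let $\Lambda_{\rm anc}$ be the sum of $\Lambda_e$ over anchored crashable arcs, and let $\check C=\mathrm{OPT}_{\check f}$. The next lemma shows that either the anchored arcs carry an $\Omega_f(1/D)$ share of the cost, or $\Lambda$ exceeds $\check C$ by such a share.

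**Lemma 4.2.** *We have $\check C\le\Lambda$ and $\eta\check C/D\le(\Lambda-\check C)+\Lambda_{\rm anc}$.*

**Proof.** Using (4), replace each crashable arc $e$ by parallel copies $p=(e,l)$ for $0\le l\le K$. Copy $p$ has slack $\sigma_p=\sigma_e+l$. Its capacity is $w_e\lambda_l$ if $l<K$, and infinite if $l=K$. A fixed arc has one copy $(e,0)$ of infinite capacity. Put $R_p=R_e-l$. On copies of infinite capacity, $R_p^+=0$ almost surely.

The convexified problem is the linear TCTP on these copies, with the capacities as unit costs. Its linear programming dual (Fulkerson, 1961) is
$$\check C=\max\sum_P\varphi_P\,\bigl(D-\sigma(P)\bigr).$$
Here $\varphi$ ranges over nonnegative flows on $s,t$-paths that respect the capacities, and $\sigma(P)$ is the total slack of $P$. Choose an optimal flow that uses only paths with $D-\sigma(P)\ge1$. Its value is at least $\check C/D$. Let $\varphi_p$ be its flow on copy $p$.

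By the capacity constraints, every crashable arc satisfies
$$\sum_{p\text{ a copy of }e}\varphi_p\,\mathbb ER_p^+\le w_e\,\mathbb E\check f(R_e)\le\Lambda_e. \tag{5}$$
Along a path the expectations telescope, so $\sum_{p\in P}\mathbb ER_p=D-\sigma(P)$. Thus $\check C=\sum_p\varphi_p\mathbb ER_p$, and (5) gives
$$0\le\sum_p\varphi_p\,\mathbb ER_p^-\le\Lambda-\check C. \tag{6}$$

Every path used by the flow has $\sum_{p\in P}\mathbb E|R_p|\ge1$. Consider its shortest prefix on which this sum reaches $\eta$. Since $R_p$ is an integer, a copy $p$ from $i$ to $j$ satisfies
$$\Pr(Y_j\ne h+\sigma_p)\le\Pr(Y_i\ne h)+\mathbb E|R_p|\qquad\text{for every }h.$$
Starting from $Y_s=0$, induction shows that the tail of every copy in the prefix has an atom of mass at least $1-\eta$. So all these copies belong to anchored arcs. Summing over the paths,
$$\frac{\eta\check C}D\le\sum_{p\text{ anchored}}\varphi_p\,\mathbb E|R_p|.$$
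By (5) the positive parts contribute at most $\Lambda_{\rm anc}$. By (6) the negative parts contribute at most $\Lambda-\check C$. □

### 4.3. The dependence on the reduction

**Theorem 4.2.** *Let $f$ be a cost function of range $K$ in the integer model.*

*(i) If $\kappa=\rho$, then, assuming the UGC and $\mathrm P\ne\mathrm{NP}$, $\rho_D(f)=\rho$ for all $D\ge K$.*

*(ii) If $\kappa<\rho$, there is a constant $c_f>0$ such that, for all $D\ge1$,*
$$\rho-\frac{2\rho K^2}D\ \le\ \rho_D(f)\ \le\ \rho-\frac{c_f}D.$$
*The upper bound is unconditional. The lower bound assumes the UGC and $\mathrm P\ne\mathrm{NP}$.*

**Proof.** Part (i) follows from Theorem 4.1 and Lemma 2.1.

For the upper bound in (ii), write the cost returned by Best-of-three as $\rho\Lambda-G$. Step 1 costs at most $\rho\check C$, so $G\ge\Lambda-\check C\ge0$. Lemma 4.1 gives $G\ge c\Lambda_{\rm anc}/2$. By Lemma 4.2,
$$\frac{\eta\Lambda}D\le\frac{\eta\check C}D+G\le\Bigl(2+\frac2c\Bigr)G.$$
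So $G\ge c_f\Lambda/D$ with $c_f=\eta c/(2+2c)$. The cost is therefore at most $(\rho-c_f/D)\mathrm{OPT}_f$. The bound only improves if the required reduction is less than $D$.

The lower bound is trivial for $D\le2K^2$. For larger $D$, choose $k$ with $f(k)=\rho\check f(k)$, and integers $a<k<b$ whose chord value is $\check f(k)$. Put $L=\lfloor D/k\rfloor$. Then $L\ge D/(2K)>K\ge b-a$. Lemma 3.2, with $g=f$, gives a rotation with total reduction at most $D$ and
$$\frac BA\ge\rho\Bigl(1-\frac{b-a}L\Bigr)\ge\rho\Bigl(1-\frac{2K^2}D\Bigr).$$
If the right side is at most 1, there is nothing to prove. Otherwise apply Lemma 3.1. □

For instance, the cost functions $(0,3,5,6)$ and $(0,1,3,3)$ both have $\rho=3/2$. For the first, no smaller factor is possible even at $D=3$. For the second, a smaller factor is possible at every fixed $D$, and the best one is $3/2-\Theta(1/D)$. Both lower bounds are under the hypotheses of the theorem.

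## 5. Concluding remarks

For integer durations, convexity is the exact limit of the repeated cuts results, one cost function at a time. Every nonconvex cost function in the sense of Definition 1 makes the deadline problem APX-hard. Under the UGC, it is NP-hard to improve on the constant factor obtained by convexifying the costs and solving the convex problem. Since the envelope algorithm treats each activity separately, the threshold for a finite family of cost functions is the largest $\rho(f)$ in the family.

For bounded $D$ we have found the exact threshold for concave costs, and the order of its convergence to $\rho(f)$ for all costs. A closed form for $\rho_D(f)$ for general $f$ remains open.
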